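# Nested error bounds for adaptive GP-MPC: how many models are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive model predictive control (MPC) can retain recursive feasibility if every new error bound lies inside the previous one. Gaussian process (GP) posteriors lack this property, and a recent GP-MPC scheme restores it by intersecting a growing collection of them. In this paper, we determine how many GP models such nested bounds require. We consider an unknown function of bounded kernel norm, measured at adaptively chosen inputs under sub-Gaussian noise. A single GP trained on suitably denoised labels is already nested. Up to information gain $\Gamma$, it is wider than the narrowest past posterior by a factor $O(\sqrt{\log\Gamma})$. With $m$ models, the optimal factor in the worst case over kernels is of order $\sqrt{1+(\log\Gamma)/m}$, for large $\Gamma$ and confidence level at least $3/4$. A constant factor thus takes order $\log\Gamma$ models, whereas a selection of ordinary posteriors needs at least order $\Gamma/\log\Gamma$. We also derive an integral test for the infinite horizon, a sparse variant that discards the raw data, and an MPC formulation that evaluates only one GP error bound.

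## 1 Introduction

Robust MPC can guarantee constraint satisfaction for a learned model, provided that the model error is bounded [6]. GPs supply such bounds for general unknown functions, jointly in time and with high probability [2,4]. If the model is also updated during operation, the usual feasibility argument needs each new bound to be contained in the old one. GP posteriors violate this requirement, since their mean moves and their confidence radius grows.

Several remedies are available. An update can be made subject to an additional check [7]. For finitely many parameters, one can require an estimator with non-growing error sets [8], or intersect boxes under persistent excitation [9]. For GPs, Dubied, Lahr, Zeilinger and Köhler [1] intersect the bounds of a *collection* of past posteriors, as is also done in safe exploration [10]. This yields a robust adaptive MPC that accepts every update. However, the optimizer must evaluate all selected models, and GP evaluation dominates the reported computation time. No a priori bound on the size of the selection is given, and the implementation caps both the number of models and the number of data points. Scalable GP approximations with valid bounds exist [11,12], but they are not designed to be nested.

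This raises a question that appears not to have been studied: *if at most $m$ GP models may enter the bound, how much conservatism does nestedness cost?*

*Contribution:* We answer this question up to universal constants, for functions of bounded norm in a reproducing kernel Hilbert space (RKHS) and conditionally sub-Gaussian noise.

1. We construct a single GP whose bounds are valid and nested (Thm. 1). If the information gain is bounded in advance, its radius exceeds the standard radius at that bound only by an additive constant. An ordinary posterior generates its labels but does not enter the bound.
2. We give a sparse variant whose number of inducing points is at most the information gain times logarithmic factors (Thm. 2). Either model can replace the collection in the MPC of [1] (Thm. 3).
3. For failure probability $p\le1/4$, a radius $b(\gamma)$ at information gain $\gamma$ is attainable for all kernels, up to a constant factor and with a fixed number of models, if and only if $\int_0^\infty b^{-2}\,d\gamma<\infty$ (Thm. 1/5). The standard radius fails this test. For a single nested ellipsoid, the test is necessary in every RKHS of dimension at least two, even at a steady state (Thm. 4).
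4. For $p\le1/4$ and large $\Gamma$, the worst-case price of using $m$ models up to information gain $\Gamma$ is of order $\sqrt{1+(\log\Gamma)/m}$ (Thm. 6).

The construction builds on online-to-confidence-set conversion [3], and the lower bound for $m$ models uses a known effect of adaptive designs [13–16]. Sections 3.1 and 4.2 give detailed comparisons.

*Outline:* Section 2 formalizes the question. Section 3 presents the nested GP and the resulting MPC, and Section 4 treats collections of bounded size. Section 5 compares with stored posteriors in an example. All theorems are proved in Appendix A.

*Notation:* For a positive semi-definite operator $A$, we write $\|f\|_A^2=\langle f,Af\rangle$. The rank-one operator $\langle\phi,\cdot\rangle\phi$ is denoted by $\phi\phi^*$, the length of an interval $\mathcal I$ by $|\mathcal I|$, and $\max\{s,0\}$ by $s_+$. We use $1/\infty=0$.

## 2 Problem setup & preliminaries

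We first recall the standard GP bound (Sec. 2.1) and then define nested schemes (Sec. 2.2).

### 2.1 Model learning with Gaussian processes

Let $k$ be a continuous kernel on a compact set $\mathbb Z_x\subset\mathbb R^n$, with RKHS $\mathcal H$ and $k_x=k(x,\cdot)$.

**Assumption 1.** The unknown function $g\in\mathcal H$ satisfies $\|g\|\le B$, and measurements $y_i=g(x_i)+\varepsilon_i$, $i\ge1$, are available. For some filtration, $x_i\in\mathbb Z_x$ is $\mathcal F_{i-1}$-measurable, $\varepsilon_i$ is $\mathcal F_i$-measurable, and $\mathbb E[e^{s\varepsilon_i}\mid\mathcal F_{i-1}]\le e^{s^2R^2/2}$ for all $s\in\mathbb R$. The constants $B,R>0$ are known.

Fix $\sigma>0$ and $p\in(0,1)$, and set $r=R/\sigma$ and $L=\ln(1/p)$. Let $K_N$ be the Gram matrix of the first $N$ inputs, and let $k_N(x)=[k(x_i,x)]_{i\le N}$. The posterior mean, posterior variance and information gain are

$$
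\begin{aligned}
\mu_N(x)&=k_N(x)^\top(K_N+\sigma^2I)^{-1}y_{1:N},\\
\sigma_N^2(x)&=k(x,x)-k_N(x)^\top(K_N+\sigma^2I)^{-1}k_N(x),\\
\gamma_N&=\ln\det(I+\sigma^{-2}K_N).
\end{aligned}\tag{1}
$$

The following bound serves as our benchmark.

**Lemma 1** [2]**.** *Let Assumption 1 hold. With probability at least $1-p$, for all $N\ge0$ and $x\in\mathbb Z_x$,*

$$
|g(x)-\mu_N(x)|\le\beta(\gamma_N)\sigma_N(x),\qquad \beta(\gamma):=B+r\sqrt{\gamma+2L}.
$$

For $\sigma\le1$, this is the bound used in [1]. We measure the growth of the radius by

$$
\Lambda(\gamma):=\ln\frac{\beta(\gamma)}{\beta(0)},
$$

so that $\Lambda(\gamma)=\frac12\ln\gamma+O(1)$ as $\gamma\to\infty$. Direct calculation gives

$$
\beta(\gamma)^2\ge\beta(0)^2+r^2\gamma,\qquad r^2/\beta(\gamma)^2\le2\Lambda'(\gamma).\tag{2}
$$

### 2.2 Problem setup

A *GP model* consists of a mean $\hat\mu\in\mathcal H$ and a bounded positive semi-definite operator $P$ on $\mathcal H$. Its *band* at $x$ is the interval $\hat\mu(x)\pm\hat w(x)$, where $\hat w(x)=\|k_x\|_P$. This band is the range of $f(x)$ over the ellipsoid

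$$
\mathcal E=\{\hat\mu+P^{1/2}v:\|v\|\le1\}.
$$

The definition covers posteriors for the kernel $k$ with arbitrary labels, noise variances, inducing points and radius.

An *$m$-model scheme* is a measurable, possibly randomized rule that maps the first $N$ measurements to at most $m$ GP models, for every $N\ge0$. Its memory and computation are unrestricted. We denote the intersection of its bands by $\mathcal I_N(x)$.

A *schedule* is a non-decreasing function $b:[0,\infty)\to(0,\infty]$ with $b(0)<\infty$. A scheme *attains* $b$ if, whenever Assumption 1 holds, with probability at least $1-p$,

$$
g(x)\in\mathcal I_{N+1}(x)\subseteq\mathcal I_N(x),\qquad
\tfrac12|\mathcal I_N(x)|\le b(\gamma_N)\sigma_N(x)\tag{3}
$$

for all $N\ge0$ and $x\in\mathbb Z_x$. The width condition is void if $b(\gamma_N)=\infty$. By nestedness, the half-width in (3) is at most $\min_{i\le N}b(\gamma_i)\sigma_i(x)$, so the scheme competes with all past posteriors at once.

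The *price* $\alpha_m(\Gamma)$ is the infimum of all $\alpha$ with the following property: for every kernel, some $m$-model scheme attains the schedule that equals $\alpha\beta$ on $[0,\Gamma]$ and $\infty$ beyond. Keeping all past posteriors achieves the factor $1$ with an unbounded number of models.

## 3 Adaptive GP-MPC with a single nested model

In this section, we construct the nested GP (Sec. 3.1), make it sparse (Sec. 3.2), and use it for control (Sec. 3.3).

### 3.1 A GP with nested error bounds

Each measurement is replaced by the label

$$
\tilde y_i=a_i\,\mu_{i-1}(x_i)+(1-a_i)\,y_i,\qquad
a_i=\frac{\sigma}{\sqrt{\sigma^2+\sigma_{i-1}^2(x_i)}},\tag{4}
$$

which is never revised. Given a schedule $b$, define

$$
Q_N(f)=\frac{\|f\|^2}{b(0)^2}+\sum_{i=1}^N\frac{(f(x_i)-\tilde y_i)^2}{\sigma^2\,b(\gamma_i)^2},\qquad
\mathcal E_N=\{f\in\mathcal H:Q_N(f)\le1\}.\tag{5}
$$

Each update adds a non-negative term, and hence $\mathcal E_{N+1}\subseteq\mathcal E_N$. With raw labels, the sum of squared errors of $g$ would grow like $N$. With the labels (4), it grows at most like $\gamma_N$.

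The model is evaluated with standard GP formulas. Omit the data with $b(\gamma_i)=\infty$, and let $\hat K_N=K_N+\mathrm{diag}(\sigma^2b(\gamma_i)^2/b(0)^2)$. Completing the square in (5) yields

$$
\begin{aligned}
\hat\mu_N(x)&=k_N(x)^\top\hat K_N^{-1}\tilde y_{1:N},\\
\hat w_N(x)^2&=\big(b(0)^2-\tilde y_{1:N}^\top\hat K_N^{-1}\tilde y_{1:N}\big)_+\big(k(x,x)-k_N(x)^\top\hat K_N^{-1}k_N(x)\big).
\end{aligned}\tag{6}
$$

The following theorem gives conditions under which $g$ is never excluded.

**Theorem 1.** *Let Assumption 1 hold, and suppose that either*

*(a) the schedule satisfies*

$$
\frac{4\beta(0)^2}{b(0)^2}+2r^2\int_0^\infty\frac{d\gamma}{b(\gamma)^2}\le1,\tag{7}
$$

*(b) or, for some $\Gamma\ge0$, it equals $\beta(\Gamma)+\beta(0)$ on $[0,\Gamma]$ and $\infty$ beyond.*

*Then, with probability at least $1-p$, for all $N\ge0$ and $x\in\mathbb Z_x$,*

$$
g\in\mathcal E_{N+1}\subseteq\mathcal E_N,\qquad \hat w_N(x)\le b(\gamma_N)\sigma_N(x).
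$$

*In particular, the single model (6) attains $b$. One event of probability at least $1-p$ serves all schedules that satisfy (a).*

In case (b), $\hat K_N=K_N+\sigma^2I$ as long as $\gamma_N\le\Gamma$. An existing implementation then only needs new labels and a new scalar radius. Case (a) requires no bound on the information gain: by (2), the schedule $b=\sqrt8\,(1+\Lambda)\beta$ satisfies (7).

The idea of fitting a confidence ellipsoid to an online learner's predictions is due to Abbasi-Yadkori, Pál and Szepesvári [3]; see [5] for recent developments. Their sets would also be nested if the radius were frozen at its value for a final time. Theorem 1 adds two ingredients. The labels (4) use a specific fraction of the *current* measurement, which preserves the leading constant of Lemma 1. The weights in (5) remove the need for a final time, under a condition that Section 4 shows to be necessary up to constants.

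### 3.2 Sparse implementation

Discarding or reweighting old terms in (5) could enlarge the ellipsoid. We therefore compress each measurement once, on arrival. Let $\Pi_i$ be the orthogonal projection onto the span of $k_x$ over the inducing points $x$ after step $i$, with $\Pi_0=0$. Fix $\epsilon\in(0,1]$ and set $C_i=4\epsilon^{-2}\ln^2(6i^3/p)$.

**Algorithm 1** (Sparse nested GP). For each $i\ge1$:

1. Add $x_i$ to the inducing points with probability $\pi_i=\min\{1,\,C_i\sigma^{-2}\|(I-\Pi_{i-1})k_{x_i}\|^2\}$.
2. Update (1), (4) and $Q_i$, treating $y_i$ as a measurement of the functional $f\mapsto(\Pi_if)(x_i)$ in place of $f\mapsto f(x_i)$.
3. Discard the measurement and set $\mathcal E_i=\{f:Q_i(f)\le(1+\epsilon)^2\}$.

The coin in Step 1 is drawn with fresh randomness after $x_i$ is chosen, and is counted as part of $\mathcal F_{i-1}$. With $M_N$ inducing points, all operators involved are multiples of the identity outside an $M_N$-dimensional subspace. Storage, one update and one evaluation therefore each cost $O(M_N^2)$, using rank-one updates in a Gram–Schmidt basis.

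**Theorem 2.** *Let the conditions of Theorem 1 hold. With probability at least $1-3p$, Algorithm 1 ensures $g\in\mathcal E_N\subseteq\mathcal E_{N-1}$ and*

$$
\hat w_N(x)\le(1+\epsilon)^2\,b\big((1+\epsilon)^2\gamma_N\big)\,\sigma_N(x),\qquad M_N\le12\,C_N\gamma_N+L,
$$

*for all $N\ge1$ and $x\in\mathbb Z_x$. Here, $\sigma_N$ and $\gamma_N$ refer to the exact GP on all $N$ inputs.*

Projection onto the current dictionary is borrowed from kernel recursive least squares [18], and sampling in proportion to the residual from randomly pivoted Cholesky [19]. The method in [11] has a comparable number of inducing points, but it retains the data and resamples the dictionary.

### 3.3 Optimal control problem and theoretical properties

As in [1], consider a system $\dot x=f_w(x,u,g,d)$ that is affine in the input $u$, in $g(x)$, and in a bounded disturbance $d$. The compact constraint set is $\mathbb Z=\{(x,u):h_j(x,u)\le0\ \forall j\}$, with state projection $\mathbb Z_x$. We import two ingredients.

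*Tube.* Assume the Jacobian bound and the contraction metric of [1, Asm. 1(iii), 2]. They provide a distance $V_\delta$, a feedback $\kappa$ and constants $\rho,L_G,G_M,E_M,c_j\ge0$ with the following property. Suppose that $\bar g$ is Lipschitz, that $|g-\bar g|\le w$ on $\mathbb Z_x$, and that

$$
\begin{gathered}
\dot z=f_w(z,v,\bar g,0),\qquad \dot\delta=-(\rho-L_G)\delta+G_Mw(z)+E_M,\\
h_j(z,v)+c_j\delta\le0\ \ \forall j,\qquad V_\delta(x(t),z_0)\le\delta_0.
\end{gathered}\tag{8}
$$

Then the input $u=\kappa(x,z,v)$ keeps $V_\delta(x,z)\le\delta$ and $(x,u)\in\mathbb Z$ from time $t$ on. This is [1, Thm. 3], whose proof uses the GP only through $|g-\bar g|\le w$.

*Terminal conditions* [1, Asm. 3]. The stage cost $\ell(z,v,\bar g)$ is a positive-definite quadratic in the deviation from the reference $(x_{\rm ref}(\bar g),u_{\rm ref}(\bar g))$. From every $(z,\delta,\bar g,w)\in\mathbb X_{\rm f}$, some constant input satisfies the tightened constraints for one sampling period $T_{\rm s}$, returns to $\mathbb X_{\rm f}$, and decreases the terminal cost $\ell_{\rm f}$ by at least the integrated stage cost. Moreover, $\mathbb X_{\rm f}$ is closed under decreasing $\delta\ge0$ and $w\ge0$.

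We index sampling times by the number $N\ge N_0$ of available measurements and set $\bar g^\star_{N_0-1}=\hat\mu_{N_0}$. At time $N$, the controller solves

$$
\begin{aligned}
\min_{v,z,\delta,\ \lambda\in[0,1]}\ &\int_0^{T_{\rm f}}\ell(z_\tau,v_\tau,\bar g)\,d\tau+\ell_{\rm f}(z_{T_{\rm f}},\bar g)\\
\text{s.t. }\ &\bar g=\lambda\hat\mu_N+(1-\lambda)\bar g^\star_{N-1},\qquad w=\hat w_N+|\bar g-\hat\mu_N|,\\
&\text{(8) holds on }[0,T_{\rm f}],\qquad (z_{T_{\rm f}},\delta_{T_{\rm f}},\bar g,w)\in\mathbb X_{\rm f},
\end{aligned}\tag{9}
$$

with $v$ constant on each sampling period. As in [1], we assume that a minimizer exists whenever the problem is feasible. The controller applies $\kappa(x,z^\star,v^\star)$ for one period and stores the optimal nominal model as $\bar g^\star_N$.

**Theorem 3.** *Let the conditions of Theorem 1 and the above assumptions from [1] hold. Suppose that $\ell_{\rm f}\ge0$, that $x\mapsto k_x$ is Lipschitz, and that (9) is initially feasible. Then, with probability at least $1-p$ (or $1-3p$ with Algorithm 1):*

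1. *Problem (9) is feasible at all sampling times;*
2. *the closed loop satisfies $(x(t),u(t))\in\mathbb Z$ at all times;*
3. *for all $\tau\in[0,T_{\rm s})$, $\|(z^\star_{\tau|N},v^\star_{\tau|N})-(x_{\rm ref}(\bar g_N^\star),u_{\rm ref}(\bar g^\star_N))\|\to0$ as $N\to\infty$.*

These are the guarantees of [1, Thm. 4]. Problem (9) obtains them with one variance evaluation per query point, two mean functions and one additional scalar variable. No model selection is needed.

## 4 The price of a bounded collection

Since $\beta(\gamma)^2\sim r^2\gamma$, the integral in (7) diverges for every multiple of the standard radius. In this section, we show that this obstruction is intrinsic, first for one ellipsoid (Sec. 4.1) and then for $m$ models (Sec. 4.2).

### 4.1 One ellipsoid at a steady state

The following theorem considers a system that rests at one state.

**Theorem 4.** *Let $\dim\mathcal H\ge2$ and $k(x^\circ,x^\circ)>0$. Let $x_i=x^\circ$ for all $i$, with independent $\mathcal N(0,R^2)$ noise. Suppose that, for every $\|g\|\le B$, a one-model scheme satisfies with positive probability*

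$$
g\in\mathcal E_{N+1}\subseteq\mathcal E_N,\qquad\hat w_N(x^\circ)\le b(\gamma_N)\sigma_N(x^\circ)\qquad\forall N\ge0.\tag{10}
$$

*Then $\int_0^\infty b(\gamma)^{-2}d\gamma<\infty$.*

Nested *intervals* for the number $g(x^\circ)$ can shrink like $\sqrt{(\ln\ln N)/N}$ [21]. Nested *ellipsoids* cannot even guarantee the rate $\sqrt{(\ln N)/N}$ at $x^\circ$. The cause is the direction that is never excited: adjustments in the measured direction also shrink the ellipsoid in the unmeasured one, and the total shrinkage must stay finite.

### 4.2 Collections of $m$ models

The next theorem only requires the intersection of the bands to be nested. The individual models may be rebuilt arbitrarily at every step.

**Theorem 5.** *Let $p\le1/4$. There is a constant $\Gamma_0$, depending only on $B,R,\sigma$, with the following property. Suppose that, for every $n$, some $m$-model scheme attains $b$ for the kernel $k(x,x')=x^\top x'$ on $\{x\in\mathbb R^n:\|x\|\le2\}$. Then*

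$$
b(\gamma)^2\ge\frac{r^2\gamma}{80}\quad\forall\gamma\ge\Gamma_0,\qquad
r^2\int_{\Gamma_0}^\infty\frac{d\gamma}{b(\gamma)^2}\le800\,m.\tag{11}
$$

*This holds even if (3) is only required for independent Gaussian noise.*

Theorems 1 and 5 give the integral test stated in the introduction. If a fixed number of models attains a multiple of $b$ for all kernels, then $\int_0^\infty b^{-2}d\gamma<\infty$. In that case, a large enough multiple of $b$ satisfies (7), and one model suffices. On a bounded range of the information gain, we obtain the following trade-off.

**Theorem 6.** *Let $p\le1/4$. There is a constant $\Gamma_1$, depending only on $B,R,\sigma,p$, such that for all $\Gamma\ge\Gamma_1$ and all $m\ge1$,*

$$
\frac1{22}\sqrt{1+\frac{\Lambda(\Gamma)}m}\ \le\ \alpha_m(\Gamma)\ \le\ 2\sqrt{1+\frac{\Lambda(\Gamma)}m}.
$$

*The upper bound holds for all $p\in(0,1)$ and $\Gamma\ge0$.*

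It is known that adaptive inputs can force a radius of order $\sqrt\gamma$ at a single time [13–15]. The first inequality in (11) is of this type, and we claim no novelty for it. The second inequality concerns all scales of the information gain together. Our proof creates one unresolved ambiguity per doubling of $\gamma$, using a root-seeking design in the spirit of [16]. It then shows that one ellipsoid can be tight for only a limited number of these ambiguities.

**Remark 1.** The lower bounds in Theorems 5 and 6 are worst-case statements over the kernels and inputs allowed by Assumption 1. They concern nestedness on all of $\mathbb Z_x$, as in [1, Prop. 1]. The pruning rule of [1] preserves monotonicity only along the current plan. This suffices for recursive feasibility and is not covered by our lower bounds, but it allows bounds elsewhere to deteriorate.

## 5 Example

We compare the nested GP with schemes that select at most $m$ of the past bands $\mu_i\pm\beta(\gamma_i)\sigma_i$. Consider waypoints $x^{(1)},\dots,x^{(2m+2)}$ with identity Gram matrix, as arises for distant points and a compactly supported kernel. In phase $l$, the system takes $T$ measurements at $x^{(l)}$. Let $g=0$ and let the noise vanish, so that all means are zero. The final information gain is $\Gamma=(2m+2)\ln(1+T/\sigma^2)$.

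**Proposition 1.** *If a selection of at most $m$ past bands satisfies (3) along this run with $b=\alpha\beta$, then*

$$
\alpha\ge\exp\Big(\frac{\Gamma}{4m+4}-\Lambda(\Gamma)\Big).
$$

*Proof.* Time $0$ shows that $\alpha\ge1$. Let $s=(1+T/\sigma^2)^{-1/2}$, and suppose for contradiction that $\alpha s\beta(\Gamma)<\beta(0)$.

A posterior created before phase $l+1$ has half-width at least $\beta(0)$ at $x^{(l+1)}$. At the end of phase $l+1$, the selection must therefore contain a posterior $i$ from that phase. Its half-width at $x^{(l)}$ is $s\beta(\gamma_i)<\beta(0)$. All posteriors from before phase $l$ or after phase $l+1$ are strictly wider at $x^{(l)}$.

By nestedness, the final selection contains a posterior from phase $l$ or $l+1$. Taking $l=1,3,\dots,2m+1$ gives $m+1$ distinct posteriors, a contradiction. $\square$

For fixed $m$ and $N=(2m+2)T$ measurements, stored posteriors thus lose at least order $\sqrt{N/\ln N}$, while one nested GP loses $O(\sqrt{\ln\ln N})$. Choosing the largest $T$ compatible with a given $\Gamma$ shows that a constant factor requires at least order $\Gamma/\ln\Gamma$ stored posteriors.

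For instance, take $B=1$, $R=\sigma=0.01$, $p=0.05$, $T=100$, and the batch size $m=10$ used in [1]. Then $\Gamma\approx304$, $\beta(0)\approx3.45$ and $\beta(\Gamma)\approx18.6$. Ten stored posteriors lose a factor of at least $185$, whereas one nested GP loses a factor of at most $3.3$.

## 6 Conclusion

A single GP can provide the nested error bounds used in robust adaptive MPC if it is trained on denoised labels. In the worst case over kernels, $m$ models lose a factor of order $\sqrt{1+(\log\Gamma)/m}$, and no fixed number of them attains a multiple of the standard radius for all times. Open issues include the exact constant, the price for specific kernels when $m\ge2$, and a closed-loop numerical study, which we have not carried out.

## References

[1] M. Dubied, A. Lahr, M. N. Zeilinger, J. Köhler. A robust and adaptive MPC formulation for Gaussian process models. arXiv:2507.02098, 2025.

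[2] Y. Abbasi-Yadkori. *Online learning for linearly parametrized control problems.* PhD thesis, University of Alberta, 2012.

[3] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

[4] H. Flynn, D. Reeb. Tighter confidence bounds for sequential kernel regression. arXiv:2403.12732, 2024.

[5] E. Clerico, H. Flynn, W. Kotłowski, G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.

[6] T. Koller, F. Berkenkamp, M. Turchetta, A. Krause. Learning-based model predictive control for safe exploration. *IEEE CDC*, 2018.

[7] M. Maiworm, D. Limon, R. Findeisen. Online learning-based model predictive control with Gaussian process models and stability guarantees. *Int. J. Robust Nonlinear Control*, 2021.

[8] R. Sinha, J. Harrison, S. M. Richards, M. Pavone. Adaptive robust model predictive control via uncertainty cancellation. arXiv:2212.01371, 2022.

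[9] C. Lei, S. Siriya, D. Nešić, Y. Pu. Learning-based homothetic tube MPC with non-asymptotic guarantees. arXiv:2607.12343, 2026.

[10] Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

[11] D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco. Gaussian process optimization with adaptive sketching: scalable and no regret. *COLT*, 2019.

[12] J. Jagdt, J. Menn, S. Trimpe, M. N. Zeilinger, A. Scampicchio. Scalable Gaussian process regression via deterministic trigonometric features: uniform bounds for safe model predictive control. arXiv:2608.16415, 2026.

[13] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

[14] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

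[15] H. Hu, D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

[16] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.

[17] F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.

[18] Y. Engel, S. Mannor, R. Meir. The kernel recursive least-squares algorithm. *IEEE Trans. Signal Process.*, 2004.

[19] Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

[20] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.

[21] D. A. Darling, H. Robbins. Confidence sequences for mean, variance, and median. *Proc. Natl. Acad. Sci.*, 1967.

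[22] I. Pólik, T. Terlaky. A survey of the S-lemma. *SIAM Review*, 2007.

## A Details of the proofs

Appendices A.1–A.3 prove the results of Section 3, and Appendices A.4–A.6 those of Section 4. Throughout, we write

$$
\phi_i=k_{x_i}/\sigma,\qquad V_N=I+\sum_{i\le N}\phi_i\phi_i^*,\qquad s_i=\|\phi_i\|^2_{V_{i-1}^{-1}}.
$$

Then $\sigma_N(x)=\|k_x\|_{V_N^{-1}}$, $\gamma_i-\gamma_{i-1}=\ln(1+s_i)$ and $a_i=(1+s_i)^{-1/2}$. Other auxiliary symbols are local to each proof.

### A.1 Proof of Theorem 1

We first bound the label errors $e_i=\tilde y_i-g(x_i)$.

**Lemma 2.** *Let Assumption 1 hold and fix $\nu\in(0,1)$. With probability at least $1-p$, for all $N\ge0$,*

$$
\sigma^{-2}\sum_{i\le N}e_i^2\le F(\gamma_N),\qquad F(\gamma):=\frac{B^2+r^2\gamma+2r^2L/\nu}{1-\nu}.
$$

*Proof.* Since $y_i-\tilde y_i=a_i(y_i-\mu_{i-1}(x_i))$, the identity of [17] reads

$$
\sum_{i\le N}(y_i-\tilde y_i)^2=\min_{f\in\mathcal H}\Big\{\sigma^2\|f\|^2+\sum_{i\le N}(y_i-f(x_i))^2\Big\}.\tag{12}
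$$

Indeed, both sides equal $\sigma^2y_{1:N}^\top(K_N+\sigma^2I)^{-1}y_{1:N}$, the left one by Cholesky factorization. Inserting $f=g$ and $y_i-\tilde y_i=\varepsilon_i-e_i$ gives $\sum e_i^2\le\sigma^2B^2+2\sum e_i\varepsilon_i$. With $X_i:=\varepsilon_i^2-(\varepsilon_i-\nu e_i)^2$, this is equivalent to

$$
(1-\nu)\sum_{i\le N}e_i^2\le\sigma^2B^2+\frac1\nu\sum_{i\le N}X_i.\tag{13}
$$

By (4), $\varepsilon_i-\nu e_i=A_i\varepsilon_i-c_i$, where $A_i=1-\nu+\nu a_i\in(0,1]$ and $c_i$ are $\mathcal F_{i-1}$-measurable. Thus, $X_i$ is a quadratic in $\varepsilon_i$ with non-negative leading coefficient.

We have $e^{t^2\varepsilon^2/2}=\mathbb E\,e^{tZ\varepsilon}$ for standard normal $Z$. Hence $e^{X_i/(2R^2)}$ is a positive mixture of exponentials $e^{s\varepsilon_i}$, and its conditional expectation is at most its value for Gaussian noise:

$$
\mathbb E\big[e^{X_i/(2R^2)}\mid\mathcal F_{i-1}\big]\le\int\frac{e^{-(A_i\varepsilon-c_i)^2/(2R^2)}}{\sqrt{2\pi}R}\,d\varepsilon=\frac1{A_i}\le a_i^{-\nu}=e^{\nu(\gamma_i-\gamma_{i-1})/2}.
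$$

The second inequality is the weighted AM–GM inequality. Therefore, $\exp(\sum_{i\le N}X_i/(2R^2)-\nu\gamma_N/2)$ is a non-negative supermartingale starting at $1$. By Ville's inequality, $\sum_{i\le N}X_i\le R^2(\nu\gamma_N+2L)$ for all $N$, with probability at least $1-p$. Substituting into (13) proves the claim. $\square$

**Validity.** The weights $b(\gamma_i)^{-2}$ are non-increasing. On the event of Lemma 2, summation by parts gives

$$
\begin{aligned}
Q_N(g)&\le\frac{B^2+F(0)}{b(0)^2}+\sum_{i\le N}\frac{F(\gamma_i)-F(\gamma_{i-1})}{b(\gamma_i)^2}\\
&\le\frac{B^2+F(0)}{b(0)^2}+\frac{r^2}{1-\nu}\int_0^\infty\frac{d\gamma}{b(\gamma)^2}.
\end{aligned}\tag{14}
$$

In case (a), take $\nu=1/2$, which does not depend on $b$. Then $B^2+F(0)=3B^2+8r^2L\le4\beta(0)^2$, so $Q_N(g)\le1$ by (7).

In case (b), the right side of (14) equals $(B^2+F(\Gamma))/b(0)^2$. Set $X=\sqrt{B^2+r^2(\Gamma+2L)}$, $Y=r\sqrt{2L}$ and $\nu=Y/(X+Y)$. Then $F(\Gamma)=(X+Y)^2$, and

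$$
B^2+F(\Gamma)\le(X+B+Y)^2\le(\beta(\Gamma)+\beta(0))^2=b(0)^2.
$$

**Nestedness and width.** Nestedness follows from $Q_{N+1}\ge Q_N$. Write $Q_N(f)=\min Q_N+\|f-\hat\mu_N\|_{H_N}^2$. We have $\min Q_N\ge0$ and $H_N\succeq V_N/b(\gamma_N)^2$. Hence $\hat w_N(x)\le\|k_x\|_{H_N^{-1}}\le b(\gamma_N)\sigma_N(x)$. $\square$

This proof applies unchanged to measurements $\sigma\langle\psi_i,g\rangle+\varepsilon_i$ with arbitrary $\mathcal F_{i-1}$-measurable features $\psi_i\in\mathcal H$.

### A.2 Proof of Theorem 2

Let $\xi_i\in\{0,1\}$ indicate that $x_i$ is added. Define $\psi_i=\Pi_i\phi_i$ and $\chi_i=(I-\Pi_{i-1})\phi_i$, and let $U_i$ be the orthogonal projection onto the span of $\chi_i$. Then $\phi_i-\psi_i=(1-\xi_i)\chi_i$ and $\sum_{i\le N}\xi_iU_i=\Pi_N$.

**Part I [Discarded residuals].** We use the trace-exponential method [20] for $Z_N=\sum_{i\le N}(\pi_i/2-\xi_i)U_i$. The Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$, applied on the span of $\phi_1,\dots,\phi_N$, gives

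$$
\operatorname{tr}(e^{Z_N}-I)\le\operatorname{tr}(e^{Z_{N-1}}-I)+(e^{\pi_N/2-\xi_N}-1)\operatorname{tr}(e^{Z_{N-1}}U_N).
$$

The last term has non-positive mean over the coin, since $e^{\pi/2}(1-\pi(1-e^{-1}))\le1$ for $\pi\in[0,1]$. Thus, $\mathbb E\operatorname{tr}(e^{Z_N}-I)\le0$.

As $Z_N$ has rank at most $N$, the variable $\operatorname{tr}(e^{Z_N}-I)+N$ is non-negative and dominates $e^{\lambda}$ for each positive eigenvalue $\lambda$ of $Z_N$. By Markov's inequality and a union bound, $Z_N\preceq\ln(2N^3/p)I$ for all $N\ge1$, with probability at least $1-p$. On this event, with $l_N=\ln(6N^3/p)$,

$$
\sum_{i\le N}\pi_iU_i=2(Z_N+\Pi_N)\preceq2l_NI.
$$

If $\xi_i=0$, then $\pi_i<1$ and $\chi_i\chi_i^*=\pi_iU_i/C_i$. Since $C_i=4l_i^2/\epsilon^2$, summation by parts yields

$$
\sum_{i\le N}(\phi_i-\psi_i)(\phi_i-\psi_i)^*\preceq\frac{\epsilon^2}2\Big(\frac1{l_1}+\sum_{i\ge2}\frac{l_i-l_{i-1}}{l_i^2}\Big)I\preceq\frac{\epsilon^2}{l_1}I\preceq\epsilon^2I.\tag{15}
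$$

**Part II [Width and size].** Let $V'_N$ and $\gamma'_N$ be the counterparts of $V_N$ and $\gamma_N$ for the features $\psi_i$. By (15) and the triangle inequality, $\|f\|_{V_N}\le\|f\|_{V_N'}+\epsilon\|f\|$. Hence $(V'_N)^{-1}\preceq(1+\epsilon)^2V_N^{-1}$.

The operator $V'_{i-1}$ commutes with $\Pi_{i-1}$ and $\Pi_i$, and it is the identity on the range of $I-\Pi_{i-1}$. Therefore,

$$
\max\big\{\|\psi_i\|^2_{(V'_{i-1})^{-1}},\ \|\chi_i\|^2\big\}\le\|\phi_i\|^2_{(V'_{i-1})^{-1}}\le(1+\epsilon)^2s_i.
$$

The bound on $\psi_i$ gives $\gamma_N'\le(1+\epsilon)^2\gamma_N$. As in Appendix A.1, $\hat w_N(x)\le(1+\epsilon)b(\gamma_N')\|k_x\|_{(V'_N)^{-1}}$, which proves the width bound.

The bound on $\chi_i$ gives $\pi_i\le4C_i\min\{1,s_i\}\le6C_i\ln(1+s_i)$. Moreover, $\exp\sum_{i\le N}(\xi_i-2\pi_i)$ is a supermartingale. Outside a second event of probability at most $p$, we thus have $M_N\le2\sum_{i\le N}\pi_i+L\le12C_N\gamma_N+L$ for all $N$.

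**Part III [Validity].** Write $y_i=y_i^\circ+\sigma\zeta_i$, where $y_i^\circ=\sigma\langle\psi_i,g\rangle+\varepsilon_i$. By (15), $\sum_i\zeta_i^2\le\epsilon^2B^2$.

Let $Q_N^\circ$ be built from the same features and the data $y^\circ$. By Appendix A.1, $Q_N^\circ(g)\le1$ for all $N$, outside a third event of probability at most $p$.

For fixed features, the map from measurements to labels is linear. Its Euclidean operator norm is at most $2$, by (12) with $f=0$. Since $b(0)\ge2B$ in both cases of Theorem 1, the triangle inequality gives

$$
\sqrt{Q_N(g)}\le\sqrt{Q_N^\circ(g)}+\frac{2\epsilon B}{b(0)}\le1+\epsilon.
$$

Nestedness holds by construction. $\square$

### A.3 Proof of Theorem 3

We follow the candidate argument of [1] on the event of Theorem 1 or 2. Every $\bar g\in\mathcal H$ is Lipschitz, and

$$
\hat w_N(z)+|\bar g(z)-\hat\mu_N(z)|=\max_{f\in\mathcal E_N}|f(z)-\bar g(z)|.
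$$

For fixed $\bar g$, this function bounds $|g-\bar g|$ and is non-increasing in $N$. If (9) is feasible at time $N$, the tube property thus ensures constraint satisfaction over the next period. It also gives $V_\delta(x,z^\star_{T_{\rm s}|N})\le\delta^\star_{T_{\rm s}|N}$ at the end of that period.

At time $N+1$, choose $\lambda=0$, start from $(z^\star_{T_{\rm s}|N},\delta^\star_{T_{\rm s}|N})$, shift the previous input, and append the terminal input. The nominal model and the shifted nominal trajectory are unchanged. The scaling $\delta\ge0$ solves the same scalar linear equation with no larger forcing, so it does not exceed its previous prediction. The terminal conditions now imply that the candidate is feasible.

They also imply that the optimal cost decreases by at least $\int_0^{T_{\rm s}}\ell(z^\star_{\tau|N},v^\star_{\tau|N},\bar g_N^\star)\,d\tau$. The cost is non-negative, so these integrals tend to zero.

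All $\bar g_N^\star$ lie in the bounded convex set $\mathcal E_0$, and hence $\dot z^\star$ is uniformly bounded. The input and the reference are constant on $[0,T_{\rm s})$. Convergence of the integrals therefore implies pointwise convergence. $\square$

### A.4 Proof of Theorem 4

Let $k^\circ=k(x^\circ,x^\circ)$ and $e_1=k_{x^\circ}/\sqrt{k^\circ}$, and let $e_2\perp e_1$ be a unit vector. Draw $g=\theta_1e_1+\theta_2e_2$ with $\theta\sim\mathcal N(0,I_2)$. The event $F$ that (10) holds has positive probability. The data $y_i=\sqrt{k^\circ}\theta_1+\varepsilon_i$ do not involve $\theta_2$.

Let $E_N\subset\mathbb R^2$ be the image of $\mathcal E_N$ under $f\mapsto(\langle f,e_1\rangle,\langle f,e_2\rangle)$. On $F$, these ellipses are nested and contain $\theta$. They almost surely have interior on $F$, because $\theta$ has a density given finitely many data.

**Part I [An increasing sequence of quadratics].** The S-lemma [22] states the following for quadratics $q,\tilde q$: if $\tilde q$ is negative somewhere and $\{\tilde q\le0\}\subseteq\{q\le0\}$, then $q\le t\tilde q$ for some $t\ge0$. When $\{q\le0\}$ is an ellipse, necessarily $t>0$. Taking the smallest such $t$ at each step, we obtain

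$$
E_N=\{q_N\le0\},\qquad q_N(\vartheta)=\|\vartheta-c_N\|^2_{A_N}-\rho_N,\qquad q_N\ge q_{N-1},\qquad\rho_0=1.
$$

If nestedness or non-degeneracy ever fails, we freeze the sequence (with a fixed $q_0$ if $E_0$ is degenerate). In all cases, $A_N\succeq A_{N-1}$. Set $\tau_N=[A_N]_{11}$.

**Part II [Small width forces large $\tau_N$].** The interval $\{s:(\theta_1,s)\in\bigcap_NE_N\}$ is independent of $\theta_2$ and contains $\theta_2$ on $F$. Almost surely on $F$, it therefore has a positive half-length $h$. Each $E_N$ contains this chord, so

$$
\rho_N\ge h^2[A_N]_{22}\ge h^2[A_0]_{22}.
$$

Furthermore, $\hat w_N(x^\circ)^2=k^\circ\rho_N[A_N^{-1}]_{11}\ge k^\circ\rho_N/\tau_N$ and $\sigma_N^2(x^\circ)\le\sigma^2/N$. Hence, almost surely on $F$, there is a random $c>0$ with

$$
\tau_N\ge cN/b(\gamma_N)^2\qquad\forall N\ge1.\tag{16}
$$

**Part III [Validity limits the growth of $\tau_N$].** Let $\mathcal G_N$ be generated by $\theta_2$, the randomization of the scheme, and $y_{1:N}$. Set $\pi_N=\mathbb P[F\mid\mathcal G_N]$. Since $q_N-q_{N-1}$ is a non-negative quadratic, there is a $\mathcal G_N$-measurable $z_N$ with

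$$
(q_N-q_{N-1})(\theta)\ge(\tau_N-\tau_{N-1})(\theta_1-z_N)^2.
$$

Given $\mathcal G_N$, the variable $\theta_1$ is Gaussian with density at most $C\sqrt N$, for a constant $C$. The event $|\theta_1-z_N|\le\pi_N/(4C\sqrt N)$ thus has conditional probability at most $\pi_N/2$. Consequently,

$$
\mathbb E[1_F(\theta_1-z_N)^2\mid\mathcal G_N]\ge\frac{\pi_N^3}{32C^2N}.
$$

On $F$, we have $-1\le q_N(\theta)\le0$, so the increments $(q_N-q_{N-1})(\theta)$ sum to at most $1$. Therefore,

$$
\mathbb E\sum_{N\ge1}\pi_N^3\,\frac{\tau_N-\tau_{N-1}}N\le32C^2.
$$

By the law of large numbers, the infinite data sequence determines $\theta_1$. Lévy's zero–one law then gives $\pi_N\to1$ almost surely on $F$. Hence, almost surely on $F$,

$$
\sum_{N\ge1}\frac{\tau_N}{N(N+1)}=\tau_0+\sum_{N\ge1}\frac{\tau_N-\tau_{N-1}}N<\infty.
$$

With (16), this yields $\sum_N1/(Nb(\gamma_N)^2)<\infty$. Finally, $\gamma_N=\ln(1+Nk^\circ/\sigma^2)$ tends to infinity with $\gamma_{N+1}-\gamma_N\le1/N$. The last series therefore dominates $\int_{\gamma_1}^\infty b^{-2}d\gamma$. $\square$

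### A.5 Proof of Theorem 5

The two ends of $\mathcal I_N(x)$ may come from different models. We therefore need a geometric bound for ellipsoids that are tight on only one side.

**Lemma 3.** *Let $E\subset\mathbb R^d$ be a possibly degenerate ellipsoid that contains both $\xi$ and $-\xi$ for at least a third of all $\xi\in\{-1,1\}^d$. Let $\omega_j=\min\{\max_{z\in E}z_j,\ \max_{z\in E}(-z_j)\}$. Then $\sum_j(1+\omega_j^2)^{-1}\le10$.*

*Proof.* By convexity, $0\in E$. After an arbitrarily small enlargement, we may write $E=\{z:z^\top Az+v^\top z\le1\}$ with $A\succ0$. Consider the matrix $H=2A+vv^\top$ of the Dikin ellipsoid at the origin.

If $z^\top Hz\le1$, then $z^\top Az+|v^\top z|\le(1+z^\top Hz)/2\le1$, so $\pm z\in E$. Hence $[H^{-1}]_{jj}\le\omega_j^2$. Conversely, if $\pm\xi\in E$, then $\xi^\top A\xi+|v^\top\xi|\le1$, and hence $\xi^\top H\xi\le2$.

The matrix $H'=(H^{-1}+I)^{-1}$ satisfies $H'\preceq H$ and $H'\preceq I$. Its trace obeys

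$$
t:=\operatorname{tr}H'\ge\sum_j\frac1{1+[H^{-1}]_{jj}}\ge\sum_j\frac1{1+\omega_j^2}.
$$

For uniformly random $\xi$, the variable $\xi^\top H'\xi$ has mean $t$ and variance at most $2\operatorname{tr}(H'^2)\le2t$. It is at most $2$ with probability at least $1/3$. If $t>10$, Chebyshev's inequality bounds this probability by $2t/(t-2)^2<1/3$, a contradiction. $\square$

We now prove the theorem. Let $\mathcal J=\{j_0,\dots,J\}$, where $j_0$ is large depending only on $B,R,\sigma$. All $o(1)$ terms refer to $j_0\to\infty$, uniformly in $J$ and in the scheme.

**Part I [Experiment].** Let $e_j,e_j'$, $j\in\mathcal J$, be an orthonormal basis of $\mathbb R^n$, and identify linear functions with vectors. Set $q_j=8^j$ and draw independent $\theta_j\sim\mathcal N(0,R^2/q_j)$. Define

$$
g_j=\theta_je_j+2^{-j}e_j',\qquad g_S=\sum_{j\in S}g_j\quad(S\subseteq\mathcal J).
$$

Let $n_j$ be the smallest integer with $\bar W_j:=\sum_{t=0}^{n_j-1}(q_j+t)^{-1}\ge2^j$, so that $\bar W_j\le2^j+1$.

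The experiment runs one block for each $j$, in increasing order. Block $j$ starts with $c_0=0$. For $t=0,\dots,n_j-1$, it takes a measurement $y$ at $x=e_j-2^jc_te_j'$ and sets $c_{t+1}=c_t+y/(q_j+t+1)$. At this input, $g_j(x)=\theta_j-c_t$, so the design seeks the root of $g_j$. Let $N_j$ be the time at which block $j$ ends.

Let $\mathbb P_S$ be the joint law when the true function is $g_S$, and let $\mathbb P=\mathbb P_{\mathcal J}$. The blocks are independent under each of these laws. Under $\mathbb P$, the iterate $c_t$ is the posterior mean of $\theta_j$, with posterior variance $R^2/(q_j+t)$. The measurements in block $j$ are thus innovations: they are independent with laws $\mathcal N(0,R^2(1+(q_j+t)^{-1}))$.

**Part II [All $g_S$ must be covered].** Under $\mathbb P_S$, the measurements in a block $j\notin S$ are independent $\mathcal N(0,R^2)$. The Kullback–Leibler divergence of their law under $\mathbb P$ from this law is at most

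$$
\tfrac14\sum_{t\ge0}(q_j+t)^{-2}\le\frac1{2q_j}.
$$

Blocks in $S$ have the same law under both measures. By Pinsker's inequality, the joint laws of $(\theta_j)_{j\in S}$, the data and the scheme's randomization under $\mathbb P$ and $\mathbb P_S$ are $o(1)$ apart in total variation.

Let $F_S$ be the event that all of the following hold:

- every iterate in every block $j$ satisfies $|c_t|\le2^{-j}$;
- $|\theta_j|\le2^{-j}$ for all $j\in S$;
- (3) fails for the function $g_S$ by time $N_J$.

The first condition keeps the inputs in the domain. On this condition, the experiment coincides with the admissible one that switches to the input $0$ at the first violation. The second condition gives $\|g_S\|^2\le2\sum_{j\ge j_0}4^{-j}\le B^2$. Hence $\mathbb P_S[F_S]\le p$, and therefore $\mathbb P[F_S]\le1/4+o(1)$.

**Part III [A typical outcome].** Set $W_j=R^{-2}\sum_{t<n_j}(\theta_j-c_t)^2$. Let $G$ be the event that, in every block $j$,

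$$
\max_t|c_t|\le2^{-j},\qquad|\theta_j|\le2^{-j},\qquad W_j\ge2^{j-1}.
$$

Under $\mathbb P$, the sequence $(c_0,\dots,c_{n_j},\theta_j)$ is a martingale. By Doob's inequality, the first two conditions fail in block $j$ with probability at most $R^22^{-j}$.

The Gaussian variables $\theta_j-c_s$ and $\theta_j-c_t$ have covariance $R^2/(q_j+\max\{s,t\})$. Thus, $W_j$ has mean $\bar W_j$ and variance $2\sum_{t<n_j}(2t+1)(q_j+t)^{-2}\le4\bar W_j$. By Chebyshev's inequality, the third condition fails with probability at most $16\cdot2^{-j}$. Hence $\mathbb P[G]=1-o(1)$.

For every $S$, the event $G\setminus(F_S\cup F_{\mathcal J\setminus S})$ now has probability at least $1/2-o(1)\ge1/3$. Averaging over $S$ gives an outcome in $G$ for which at least a third of all sets $S$ have the following property: (3) holds up to time $N_J$ for both $g_S$ and $g_{\mathcal J\setminus S}$. Fix this outcome.

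The domain contains all directions, so a function covered by a band at every input lies in the corresponding ellipsoid. Hence, all these pairs lie in each of the at most $m$ ellipsoids used at time $N_J$.

**Part IV [Counting tight directions].** The operator $V_{N_j}$ is block diagonal. On $G$, the diagonal entries of its $i$-th block are at most $1+n_i/\sigma^2$. Since $\ln(1+n_i/q_i)\le\bar W_i$, Hadamard's inequality gives, for large $j_0$,

$$
\gamma_{N_j}\le2\sum_{i=j_0}^j\big(2^i+1+\ln(1+8^i/\sigma^2)\big)\le5\cdot2^j.
$$

Let $\bar x_j$ be the unit vector along $V_{N_j}g_j$, which lies in the span of $e_j,e_j'$. Then

$$
g_j(\bar x_j)=\|g_j\|_{V_{N_j}}\sigma_{N_j}(\bar x_j),\qquad\|g_j\|^2_{V_{N_j}}\ge r^2W_j\ge r^22^{j-1}.
$$

The affine map $f\mapsto(2f(\bar x_j)/g_j(\bar x_j)-1)_{j\in\mathcal J}$ sends $g_S$ and $g_{\mathcal J\setminus S}$ to opposite vertices of the cube. Hence, Lemma 3 applies to the image of each final ellipsoid.

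In coordinate $j$, the intersection of the ranges of these images is the image of $\mathcal I_{N_J}(\bar x_j)\subseteq\mathcal I_{N_j}(\bar x_j)$. It contains $[-1,1]$. By (3), its half-length is at most $\Omega_j$, where

$$
\Omega_j^2:=\frac{8\,b(5\cdot2^j)^2}{r^2\,2^j}.
$$

Thus $\Omega_j\ge1$, and one endpoint lies within $\Omega_j$ of the origin. That endpoint is supplied by one of the ellipsoids, which therefore has $\omega_j\le\Omega_j$. Summing Lemma 3 over the ellipsoids gives

$$
\sum_{j\in\mathcal J}\frac1{2\Omega_j^2}\le\sum_{j\in\mathcal J}\frac1{1+\Omega_j^2}\le10\,m.
$$

Set $\Gamma_0=5\cdot2^{j_0}$ and let $J\to\infty$. For $\gamma\in[5\cdot2^j,10\cdot2^j]$, we have $b(\gamma)^2\ge r^22^j\Omega_j^2/8\ge r^2\gamma/80$. This interval contributes at most $40/\Omega_j^2$ to $r^2\int b^{-2}d\gamma$. Both inequalities in (11) follow. $\square$

### A.6 Proof of Theorem 6

**Upper bound.** Let $\alpha=2\sqrt{1+\Lambda(\Gamma)/m}$, and define $\gamma^{(l)}$ by $\Lambda(\gamma^{(l)})=l\Lambda(\Gamma)/m$ for $l=0,\dots,m$. For $l=1,\dots,m$, run the model (6) with the schedule

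$$
b_l(\gamma)=\begin{cases}\alpha\,\beta(\max\{\gamma,\gamma^{(l-1)}\}),&\gamma\le\gamma^{(l)},\\ \infty,&\gamma>\gamma^{(l)}.\end{cases}
$$

By (2), the left side of (7) is at most

$$
\frac{4\beta(0)^2+2r^2\gamma^{(l-1)}}{\alpha^2\beta(\gamma^{(l-1)})^2}+\frac{4\Lambda(\Gamma)}{m\alpha^2}\le\frac{4+4\Lambda(\Gamma)/m}{\alpha^2}=1.
$$

By Theorem 1, all $m$ models are valid and nested on one event of probability at least $1-p$. Since $\min_lb_l=\alpha\beta$ on $[0,\Gamma]$, their intersection attains the required schedule.

**Lower bound.** Apply Theorem 5 to the schedule that equals $\alpha\beta$ on $[0,\Gamma]$ and $\infty$ beyond. As $\Gamma\to\infty$,

$$
\beta(\Gamma)^2=(1+o(1))\,r^2\Gamma,\qquad r^2\int_{\Gamma_0}^\Gamma\frac{d\gamma}{\beta(\gamma)^2}=(2+o(1))\,\Lambda(\Gamma),
$$

where the $o(1)$ terms do not depend on $m$ or $\alpha$. Hence, (11) gives $1\le(80+o(1))\alpha^2$ and $\Lambda(\Gamma)/m\le(400+o(1))\alpha^2$. Adding these inequalities yields $1+\Lambda(\Gamma)/m\le22^2\alpha^2$ for all sufficiently large $\Gamma$. $\square$
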